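\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ros}[1]{[\![#1]\!]}

\begin{document}

\title[Dimension-free bounds for the Hodge-theoretic Shapley value]
{Dimension-Free $L^p$ Bounds for the Hodge-Theoretic Shapley Value under Bounded Interactions and Fast Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hodge-theoretic Shapley value pays every player at every coalition. With $n$ players, a group's payoff can exceed the stakes of the game by a factor of order $\sqrt n$. We study these payoffs when coalitions form by logit (Glauber) dynamics with a positive stationary law. We assume that the interaction matrix of this law is bounded in operator norm and that the spectral gap is bounded below. We prove that the centered payoff of any fixed group is then bounded in $L^p$ by the $L^p$ norm of the game, for every $1<p<\infty$ and uniformly in $n$. For bounded games it has exponential tails. Behind this is a dimension-free Calder\'on--Zygmund inequality for Glauber dynamics, which needs only the interaction bound and so covers the Sherrington--Kirkpatrick model at every fixed temperature. The uniform weak $(1,1)$ bound for the value holds for independent players but can fail under arbitrarily weak dependence.
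\end{abstract}

\maketitle

\noindent\emph{Keywords: Shapley value, Hodge theory, Poisson's equation, coalition formation, Glauber dynamics, Riesz transform, spin glass}

\noindent\emph{JEL classification: C71. MSC2020 classification: 91A12, 42B20, 60J27, 82C20}

\section{Introduction}

The value of \citet{Sh} divides the worth of the grand coalition among its members. \citet{ST} extended it to all coalitions by solving one Poisson equation per player on the coalition hypercube. \citet{LimA} characterized this extension by five axioms. He also identified it with a player's expected net contribution along a random walk in which players enter and leave. That representation persists when the edges carry weights \citep{LimB}, so the theory can accommodate players whose decisions to participate influence one another.

These results identify the value but say little about its size. Payoffs at a partial coalition include transfers of both signs between members and outsiders, and the underlying walk typically runs for an exponentially long time. In a large population it is natural to follow the total payoff of a group, such as a party or a division of a firm. Two questions arise. Does that payoff stay on the scale of the game at the coalitions that are likely to form? And if two games nearly agree at likely coalitions, do the payoffs nearly agree as well? A spectral gap for the walk bounds the payoff of a single player at once, but adding up those bounds loses a factor equal to the size of the group.

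We answer both questions for logit coalition formation with a positive stationary law $\mu$. Two numbers enter: the operator norm $M$ of the matrix of mixed second differences of $\log\mu$, and the spectral gap $\gamma$. Theorem \ref{main} bounds the map from a game to the centered payoff of a fixed group on $L^p(\mu)$, for every $1<p<\infty$, in terms of $p$, $M$ and $\gamma$ alone. Theorem \ref{CZ} is the underlying regularity estimate for the Poisson equation, and its constants do not involve $\gamma$. Since only an operator norm is bounded, each player may interact with all the others, with total absolute strength of order $\sqrt n$. We also show that neither $M$ nor $\gamma$ can be removed from Theorem \ref{main}, and that its range of exponents is exact.

In analytic terms, the centered payoff of a group is a second-order Riesz transform of the game. For uniform $\mu$, the setting of \citet{LimA}, its dimension-free $L^p$ bound is therefore a case of the theorem of \citet{DP}. First-order transforms on the uniform cube were bounded by \citet{LP}; see \citet{DIPV} and \citet{DE} for recent developments. These results on the cube rely on the fact that the moves of different coordinates commute. For diffusions, \citet{Ba} obtained first-order bounds under a lower curvature bound. We know of no earlier dimension-free $L^p$ bounds of the present kind for interacting Glauber dynamics.

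Our proof draws on three existing methods. They are the integrated Bochner identities of \citet{BCDP}, the space-time martingales of \citet{BM}, and the obstacle-problem decomposition of Ouyang, Spector and Stockdale, which \citet{CCLZ} adapted to second-order Gaussian Riesz transforms. We add two steps. The first is an exact formula that expresses the failure of commutation through first differences and a matrix of bounded norm. The second is an $L^q$ gradient estimate that requires no pointwise curvature bound.

Section \ref{review} recalls the value and introduces the coalition process. Section \ref{bounds} states the main estimates, and Section \ref{limits} describes their limits. Section \ref{conclusion} concludes. The proofs of the theorems are collected in Section \ref{proofs}.

\section{Review of the Hodge-theoretic value and logit coalition formation}\label{review}

Let $N=\{1,\dots,n\}$. A game is a function $v:2^N\to\R$. If $v(\varnothing)\ne0$, its value is understood to be that of $v-v(\varnothing)$. Let $\sigma_iS=S\triangle\{i\}$ be the coalition reached when player $i$ changes status. For a function $f$ on $2^N$ write
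\[
f^i(S)=f(\sigma_iS),\qquad D_if=f^i-f .
\]
Throughout, $\mu$ is a probability on $2^N$ with $\mu(S)>0$ for every $S$. Expectations, inner products and norms $\|\cdot\|_p$ of functions on $2^N$ refer to $\mu$.

In the logit process \citep{Bl}, also called Glauber dynamics, each player reconsiders at rate one and draws a new status from $\mu$, given the status of the others. Thus player $i$ switches at rate
\[
c_i(S)=\frac{\mu(\sigma_iS)}{\mu(S)+\mu(\sigma_iS)}\in(0,1).
\]
For a group $A\subseteq N$ put
\[
L_if=-c_iD_if,\qquad L_A=\sum_{i\in A}L_i,\qquad L=L_N,\qquad P_t=e^{-tL}.
\]
The \emph{Hodge-theoretic value} is the solution of
\begin{equation}\label{poisson}
L\,\Phi_i(v,\cdot)=L_iv,\qquad \Phi_i(v,\varnothing)=0 .
\end{equation}
This is the weighted decomposition of \citet[Section 4]{ST}, with the symmetric weight $\mu(S)c_i(S)$ on the edge $\{S,\sigma_iS\}$. It is linear, efficient at every coalition, and pays nothing to a null player. For uniform $\mu$ it is the value characterized by \citet{LimA}, and $\Phi_i(v,N)$ is then the Shapley value. In general, $\Phi_i(v,T)-\Phi_i(v,S)$ is the expected net marginal contribution of $i$ while the process runs from $S$ until it first reaches $T$ \citep{LimB}.

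Write $\Phi_A=\sum_{i\in A}\Phi_i$ and $L^{-1}f=\int_0^\infty(P_tf-\E f)\,dt$. We study the \emph{centered group payoff}
\begin{equation}\label{RA}
R_Av:=\Phi_A(v,\cdot)-\E\,\Phi_A(v,\cdot)=L^{-1}L_Av .
\end{equation}
Centering is a lump-sum transfer and does not affect any comparison between two coalitions.

\begin{example}[Two rival parties]\label{rival}
Let $\mu$ be uniform, $n=2m$ and $|A|=m$. Let $v(S)=1$ if $|S\cap A|>|S\setminus A|$, and $v(S)=0$ otherwise. Along a random order of arrival, $|S\cap A|-|S\setminus A|$ is a random walk bridge, and $A$ earns one unit for each positive excursion. The Shapley formula gives
\[
\Phi_A(v,N)=\frac12\sum_{k=0}^{m-1}\frac{\binom{2k}{k}\binom{2m-2k}{m-k}}{\binom{2m}{m}}
=\frac12\bigg(\frac{4^m}{\binom{2m}m}-1\bigg)\sim\frac{\sqrt{\pi m}}2 .
\]
Since $\Phi_A(v,\varnothing)=0$, the norm $\|R_Av\|_\infty$ is at least of order $\sqrt n$, although $0\le v\le1$.
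\end{example}

Our estimates involve two parameters. The \emph{interaction matrix} $H(S)$ is the symmetric matrix with zero diagonal and entries
\[
H_{ij}(S)=\log\frac{\mu(S)\,\mu(\sigma_i\sigma_jS)}{\mu(\sigma_iS)\,\mu(\sigma_jS)},\qquad i\neq j .
\]
The entry $H_{ij}$ is the change in the log-odds of a switch by $j$ that a switch by $i$ causes. Define
\begin{equation}\label{param}
M=\max_S\|H(S)\|_{\rm op},\qquad
\gamma=\min_{f\text{ nonconstant}}\frac{\ip f{Lf}}{\|f-\E f\|_2^2}.
\end{equation}
Testing with the indicator of $\{i\in S\}$ shows that $\gamma\le1$. Independent players have $M=0$ and $\gamma=1$.

\begin{example}[Pairwise interactions]\label{ising}
Encode $S$ by $x\in\{\pm1\}^N$. Let
\[
\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i\Big),
\]
where $J$ is symmetric with zero diagonal. Then $H_{ij}=4J_{ij}x_ix_j$, so $M=4\|J\|_{\rm op}$ for every $b$. \citet{EKZ} proved that
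\begin{equation}\label{ekz}
\gamma\ge1-\big(\lambda_{\max}(J)-\lambda_{\min}(J)\big).
\end{equation}
In the Sherrington--Kirkpatrick model the affinities $J_{ij}$, $i<j$, are independent centered Gaussians of variance $\beta^2/n$. With probability tending to one, $M$ is bounded for every fixed $\beta$, although $\sum_j|J_{ij}|$ has order $\sqrt n$. If $\beta<1/4$, then \eqref{ekz} also bounds $\gamma$ below.
\end{example}

\section{Dimension-free bounds for $\Phi$}\label{bounds}

We measure the marginal contributions of a group by
\[
|\nabla_Av|=\Big(\sum_{i\in A}c_i\,(D_iv)^2\Big)^{1/2},\qquad |\nabla v|=|\nabla_Nv| .
\]
In the statements, $c$ and $C$ are positive universal constants, and subscripts list the only parameters on which a constant depends.

\begin{theorem}\label{main}
Let $\mu$ be a positive probability on $2^N$, with $M$ and $\gamma$ as in \eqref{param}. Let $A\subseteq N$ and let $v$ be a game.
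\begin{enumerate}
\item[(a)] For $2\le p<\infty$,
\[
\|R_Av\|_p\le Cp\,\frac{1+M}{\sqrt\gamma}\,\|v\|_p .
\]
In particular, if $|v|\le1$, then for all $t>0$,
\begin{equation}\label{tail}
\mu\big(|R_Av|>t\big)\le8\exp\Big(-\frac{c\sqrt\gamma}{1+M}\,t\Big).
\end{equation}
\item[(b)] For $1<p\le2$,
\[
\|R_Av\|_p\le\frac{C_{p,M}}{\gamma}\,\min\Big\{\|v\|_p,\ \big\||\nabla_Av|\big\|_p\Big\}.
\]
\end{enumerate}
\end{theorem}

Suppose that $M$ and $1/\gamma$ stay bounded as $n$ grows. By \eqref{tail}, payoffs as large as those in Example \ref{rival} occur only at rare coalitions, whichever bounded game is played and whichever group is fixed in advance.

Part (b) addresses our second question. Let two games with values in $[0,1]$ differ only on a set of probability $\delta$. Then the centered payoffs of any group differ in mean absolute value by $O(\delta^{1/p})$, for each $p>1$. This also has a reading in machine learning, where players are binary features, $\mu$ is the law of the data and $v$ is a model. The usual marginal Shapley explanations can be unstable in the $L^2$ norm of the data \citep{MKFK}.

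The second bound in (b) is a quantitative null-player property for groups. It is informative even for $A=N$, where $R_Nv=v-\E v$. Let $v$ be a $\{0,1\}$-valued game with $\frac14\le\E v\le\frac34$. Then $|\nabla v|$ is at most $\sqrt n$ and vanishes unless some player is pivotal. So some player is pivotal with probability at least $c_{p,M,\gamma}\,n^{-p/2}$, for every $p\in(1,2]$. Simple majority with uniform $\mu$ shows that the exponent cannot be lowered below $1/2$.

The adjoint of $R_A$ is $L_AL^{-1}$. Theorem \ref{main} therefore says that the full Laplacian of a function controls each partial Laplacian. With a lower-order term added, this holds however slowly the process mixes.

\begin{theorem}\label{CZ}
Let $\mu$ be a positive probability on $2^N$, with $M$ as in \eqref{param}. For every $A\subseteq N$ and $h:2^N\to\R$,
\begin{align}
\|L_Ah\|_q&\le C_{q,M}\big(\|Lh\|_q+\|h\|_q\big),&&1<q<\infty,\label{cz}\\
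\big\||\nabla h|\big\|_q&\le C_{q,M}\big(\|Lh\|_q+\|h\|_q\big),&&2\le q<\infty.\label{grad}
\end{align}
\end{theorem}

In Example \ref{ising} these constants depend only on $q$ and $\|J\|_{\rm op}$. No high-temperature condition is needed, and the fields $b_i$ are arbitrary.

\section{Limits of the estimates}\label{limits}

Example \ref{rival} excludes $p=\infty$ from Theorem \ref{main}. At $p=1$, independent and dependent players behave differently, as parts (a) and (b) below show. Part (c) shows that large fluctuations in the size of the coalition force large payoffs under every linear rule that is efficient and respects null players.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(a)] If $\mu$ is a product measure, then $\mu(|R_Av|>t)\le8\|v\|_1/t$ for all $A$, $v$ and $t>0$.
\item[(b)] Fix $0<\alpha<1$. Let the players form $n/2$ independent pairs, where the statuses $(x,z)\in\{\pm1\}^2$ of a pair have law $(1+\alpha xz)/4$. Thus $M=4\operatorname{artanh}\alpha$ and $\gamma=1-\alpha$. For all large even $n$ there are $A$ and $v$ with $\|v\|_1=1$ and
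\[
\mu\big(|R_Av|\ge c_\alpha\,n^{\alpha/(1+\alpha)}\big)\ge\tfrac12 .
\]
\item[(c)] Let $\mu$ be any positive probability. Let $\Psi=(\Psi_i(v,S))_i$ be any rule that is linear in $v$, efficient at every coalition, and pays nothing to null players. Then there are a group $A$ and a game with $|v|\le1$ such that
\[
\big\|\Psi_A(v,\cdot)-\E\,\Psi_A(v,\cdot)\big\|_1\ge\frac c{\sqrt n}\;\E\big|\,|S|-\E|S|\,\big| .
\]
\end{enumerate}
\end{theorem}

\begin{example}[Bandwagon effects]
Take $J_{ij}=\beta/n$ with $\beta\ge0$, and $b=0$, in Example \ref{ising}. This is the Curie--Weiss model, and $M\le4\beta$. Let $\Lambda_n$ be the maximum of $\|R_Av\|_1$ over all groups and all games with $|v|\le1$.

For $\beta<1$, \eqref{ekz} gives $\gamma\ge1-\beta$. At $\beta=1$ the gap has order $n^{-1/2}$ \citep{DLP}. The mean deviation of $|S|$ is at least of order $n^{3/4}$ at $\beta=1$, and of order $n$ for $\beta>1$ \citep{EN}. Theorems \ref{main}(a) and \ref{sharp}(c) now give
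\[
\Lambda_n=O(1)\ \ (\beta<1),\qquad \Lambda_n\asymp n^{1/4}\ \ (\beta=1),\qquad \Lambda_n\ge c_\beta\sqrt n\ \ (\beta>1).
\]
So the power $\gamma^{-1/2}$ in Theorem \ref{main}(a) cannot be improved, even for bounded games. At $\beta=1$, no rule covered by Theorem \ref{sharp}(c) achieves a smaller order than the Hodge-theoretic value.
\end{example}

\begin{example}[A spectral gap does not suffice]
Let $n=2m+1\ge3$ and $\mu(S)\propto\delta^{\,||S|-n/2|}$, and let $\delta\to0$ with $n$ fixed. The measure concentrates on the two middle layers, and $L$ converges to a block triangular matrix. The graph of the middle layers has adjacency eigenvalues $\pm1,\dots,\pm(m+1)$. Its block therefore has eigenvalues $\frac12(m+1\pm j)$ for $1\le j\le m+1$, with $0$ simple. The remaining eigenvalues are exit rates, each at least $m+2$. Hence $\gamma\to\frac12$.

Let $v=\mathbf 1\{|S|>m\}$ and $|A|=m$. The difference between $v$ and the additive game $|S|-m$ tends to zero in $L^2(\mu)$, and $R_A$ has norm at most $n/\gamma$ there. The additive game pays the group $|S\cap A|$. So $\|R_Av\|_2$ has order $\sqrt n$ for small $\delta$, and $M$ cannot be removed from Theorem \ref{main}.
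\end{example}

\section{Conclusion}\label{conclusion}

Under logit coalition formation with bounded interactions and a spectral gap bounded below, the Hodge-theoretic value remains well behaved in populations of any size. The centered payoff of a fixed group stays on the scale of a bounded game, up to exponential tails, and it depends continuously on the game in every $L^p$ with $1<p<\infty$. The regularity estimate for the Poisson equation needs the interaction bound alone.

Some questions remain open. We have not treated restricted cooperation, in which $\mu$ vanishes on some coalitions. We have not determined the best dependence on $M$ and $\gamma$ when $p<2$. It would also be interesting to know whether $L$ can be replaced by $L^{1/2}$ in \eqref{grad}, as it can for the uniform measure.

\section{Proof of Theorems \ref{main}, \ref{CZ} and \ref{sharp}}\label{proofs}

Reversibility says that $\E[c_iF]=\E[c_iF^i]$ for every function $F$. Hence
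\begin{equation}\label{ibp}
\ip{L_if}g=-\E[c_i\,g\,D_if]=\tfrac12\E[c_i\,D_if\,D_ig].
\end{equation}
Each $I-L_i$ is the conditional expectation given the other players, and each $P_t$ is a contraction on every $L^q$. Put $\Gamma(f,g)=\sum_ic_iD_ifD_ig$.

For $\xi\in\R^N$, let $|\xi|$ be the Euclidean norm, and let $|\xi|_{r,c}=(\sum_ic_i|\xi_i|^r)^{1/r}$. Since $c_i\le1$, we have $|\xi|_{r,c}\le|\xi|$ for $r\ge2$. Every row and column of $H$ has Euclidean length at most $M$. Schur's test therefore gives, for any matrix $Z$,
\begin{equation}\label{schur}
|Z_{ij}|\le H_{ij}^2\ \text{ for all }i,j\quad\Longrightarrow\quad\|Z\|_{\rm op}\le M^2 .
\end{equation}

We first compute how far the moves of two players are from commuting.

\begin{lemma}\label{bochner}
There are symmetric matrices $r(S)$ with zero diagonal, and positive semidefinite bilinear forms $Q_{ij}=Q_{ji}$, such that for $i\ne j$,
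\begin{equation}\label{boch}
\ip{L_if}{L_jh}=Q_{ij}(f,h)+\E\big[c_ic_j\,r_{ij}\,D_if\,D_jh\big],
\end{equation}
and $\|r(S)\|_{\rm op}\le C_M$ for all $S$. Moreover,
\begin{equation}\label{L2}
\|L_Ah\|_2^2\le\|Lh\|_2^2+(M+M^2)\ip h{Lh}.
\end{equation}
\end{lemma}

\begin{proof}
Partition $2^N$ into the squares $\square=\{S,\sigma_iS,\sigma_jS,\sigma_i\sigma_jS\}$. On each square the product $D_iD_jf\cdot D_iD_jh$ is constant, and expanding the four terms gives
\[
\sum_{T\in\square}D_if(T)\,D_jh(T)=D_iD_jf\cdot D_iD_jh .
\]
Let $\theta=(\sum_{T\in\square}\mu(T)^{-1})^{-1}$, which is also constant on each square. Then \eqref{boch} holds with
\[
Q_{ij}(f,h)=\sum_\square\theta\,D_iD_jf\cdot D_iD_jh,\qquad r_{ij}=1-\frac{\theta}{\mu\,c_ic_j}.
\]

Put $z=(1-c_i)(1-c_j)$. We have $\mu(S)/\mu(\sigma_iS)=(1-c_i)/c_i$ and $\mu(S)/\mu(\sigma_i\sigma_jS)=ze^{-H_{ij}}/(c_ic_j)$. Therefore
\[
r_{ij}=1-\frac1{1-z+ze^{-H_{ij}}}.
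\]
As $|H_{ij}|\le M$, Taylor's formula gives $|r_{ij}+zH_{ij}|\le C_MH_{ij}^2$. The matrix $(zH_{ij})$ is $H$ multiplied on both sides by a diagonal contraction. So $\|r\|_{\rm op}\le C_M$ by \eqref{schur}.

For \eqref{L2} we need an explicit constant. Let $\ell(x)=1/(1+e^{-x})$, and choose $x_0$ with $\ell(x_0)=1-z$. Then
\[
(1-z)r_{ij}=\ell(x_0)-\ell(x_0+H_{ij}),\qquad \ell'(x_0)=z(1-z),\qquad|\ell''|\le1 .
\]
Since $\sqrt{c_ic_j}\le\max(c_i,c_j)\le1-z$, we get $\sqrt{c_ic_j}\,|r_{ij}+zH_{ij}|\le H_{ij}^2/2$. Also $\sqrt{c_i}\,(1-c_i)\le\frac12$. Hence the matrix $(\sqrt{c_ic_j}\,r_{ij})$ has norm at most $(M+M^2)/2$.

Let $B=N\setminus A$. Summing \eqref{boch} over $i\in A$ and $j\in B$ yields
\[
2\ip{L_Ah}{L_Bh}\ge-(M+M^2)\,\E\big[|\nabla_Ah|\,|\nabla_Bh|\big]\ge-(M+M^2)\ip h{Lh}.
\]
Now expand $\|Lh\|_2^2=\|L_Ah+L_Bh\|_2^2$ to obtain \eqref{L2}.
\end{proof}

The next lemma carries the obstacle method described in \citet{CCLZ} over to the coalition graph. The operator $L_A$ is not local, and a sign condition takes the place of locality.

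\begin{lemma}\label{obstacle}
Let $\kappa\in\{0,1\}$, and suppose that $T=L_A(L+\kappa)^{-1}$ has norm at most $K$ on $L^2$. Then for all $f$, all $t>0$ and all $1<q\le2$,
\[
\mu(|Tf|>t)\le\frac{4(K+1)}t\|f\|_1,\qquad\|Tf\|_q\le\frac{C(K+1)}{q-1}\|f\|_q .
\]
\end{lemma}

\begin{proof}
Let $f\ge0$ and $\lambda=t/(K+1)$. We claim that $\mu(|Tf|>t)\le2\E f/\lambda$. We may assume $\lambda>\E f$. Consider the functional
\[
u\mapsto\tfrac12\ip u{(L+\kappa)u}+\ip{\lambda-f}u,\qquad u\ge0 .
\]
It is at least $\frac\gamma2\|u-\E u\|_2^2-\|f\|_2\|u-\E u\|_2+(\lambda-\E f)\E u$, so it has a minimizer $u$. Put $g=f-(L+\kappa)u$. The optimality conditions say that $g\le\lambda$ everywhere and $g=\lambda$ on $\{u>0\}$.

At a point where $u=0$, every term $L_iu=-c_iu^i$ is nonpositive. There we have
\[
|L_Au|\le-Lu=g-f\le g .
\]
In particular $0\le g\le\lambda$ everywhere. Since $\E g\le\E f$, it follows that $\mu(u>0)\le\E f/\lambda$ and $\|g\|_2^2\le\lambda\E f$. Now $Tf=Tg+L_Au$, so $|Tf|\le|Tg|+g$ on $\{u=0\}$. Chebyshev's inequality gives
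\[
\mu(|Tf|>t)\le\frac{\E f}\lambda+\frac{(K+1)^2\lambda\,\E f}{t^2}=\frac{2\E f}\lambda .
\]

For general $f$, apply the claim to the positive and negative parts at level $t/2$. The $L^q$ bound follows from the Marcinkiewicz theorem for $q\le3/2$, and then from the Riesz--Thorin theorem for $3/2\le q\le2$.
\end{proof}

For exponents above $2$ the main step is the gradient estimate. We use a discrete form of the integral Bernstein method from elliptic equations. The pointwise Bochner formula contains one term that $M$ controls only up to a factor $\sqrt n$, and we remove it by a further summation by parts.

\begin{lemma}\label{gradient}
Inequality \eqref{grad} holds for $q=2k$ with $k\ge2$ an integer.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $k$ and $M$. Normalize $\|h\|_q+\|Lh\|_q=1$, and put
\[
a_i=D_ih,\qquad G=|\nabla h|^2,\qquad\phi=G^{k-1},\qquad y=\Gamma(G,\phi)\ge0,
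\]
\[
U=(\E G^k)^{1/q},\qquad V=(\E y)^{1/q},\qquad W=1+U+V .
\]
It suffices to show that $W\le C$.

\smallskip
\emph{Step 1: differences of $\phi$.} We have
\begin{align*}
|D_i\phi|&\le C\big(G^{k-2}|D_iG|+|D_iG|^{k-1}\big),\\
D_iG\,D_i\phi&\ge\max(G,G^i)^{k-2}(D_iG)^2\ge\max\big\{G^{k-2}(D_iG)^2,\ |D_iG|^k\big\}.
\end{align*}
By H\"older's inequality in $i$, every $\xi\in\R^N$ satisfies, at each coalition,
\begin{equation}\label{dphi}
\Big|\sum_ic_i\xi_iD_i\phi\Big|\le C\Big(|\xi|_{2,c}\,G^{(k-2)/2}y^{1/2}+|\xi|_{k,c}\,y^{(k-1)/k}\Big).
\end{equation}

We apply this with $\xi=a$. The inequality $|s-t|^q\le C(s-t)(s^{q-1}-t^{q-1})$ and \eqref{ibp} give
\[
\E|a|_{q,c}^q\le C\ip{Lh}{h^{q-1}}\le C.
\]
Moreover $|a|_{2,c}=G^{1/2}$, and $|a|_{k,c}\le|a|_{2,c}+|a|_{q,c}$ because $2\le k\le q$. Let $p=q/(q-1)$. Since $\frac1p=\frac{k-1}q+\frac12=\frac1q+\frac{k-1}k$, H\"older's inequality yields
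\begin{equation}\label{Gam}
\|\Gamma(h,\phi)\|_p\le C\big(U^{k-1}V^k+(U+1)V^{q-2}\big)\le CW^{q-1}.
\end{equation}

\smallskip
\emph{Step 2: summation by parts.} For any $g$, reversibility gives
\[
\E[c_i\,\phi\,a_i\,D_ig]=-\E\big[c_i\,g\,a_i\,(2\phi+D_i\phi)\big].
\]
Summing over $i$, we get $\E[\phi\,\Gamma(h,g)]=\ip g{2\phi Lh-\Gamma(h,\phi)}$. We also have $\|\phi Lh\|_p\le U^{q-2}$. Taking $g=h$ and $g=Lh$ and using \eqref{Gam}, we obtain
\begin{equation}\label{step2}
U^q\le CW^{q-1},\qquad\big|\E[\phi\,\Gamma(h,Lh)]\big|\le CW^{q-1}.
\end{equation}

\smallskip
\emph{Step 3: the Bochner formula with weight $\phi$.} Define a matrix $\rho$ with zero diagonal by $c_j^i=c_j(1+\rho_{ij})$ for $i\ne j$. A switch by $i$ multiplies the odds of a switch by $j$ by $e^{H_{ij}}$. Hence
\[
1+\rho_{ij}=\frac{e^{H_{ij}}}{1-c_j+c_je^{H_{ij}}},\qquad\big|\rho_{ij}-(1-c_j)H_{ij}\big|\le CH_{ij}^2 .
\]
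Together with \eqref{schur}, this gives
\begin{equation}\label{rho}
\rho_{ij}>-1,\qquad|\rho_{ij}|\le C|H_{ij}|,\qquad\|\rho\|_{\rm op}\le C .
\end{equation}

By definition, $LG-2\Gamma(h,Lh)=\sum_{i,j}\Xi_{ij}$, where
\[
\Xi_{ij}=-c_jD_j(c_ia_i^2)+2c_ia_iD_i(c_ja_j).
\]
A switch by $i$ changes the sign of $a_i$, so $\Xi_{ii}=-c_i(3c_i^i+c_i)a_i^2\le0$. For $i\ne j$, write $b_{ij}=D_iD_jh=D_ja_i=D_ia_j$. Expanding gives
\begin{equation}\label{Xi}
\Xi_{ij}=c_ic_j\Big[-\rho_{ji}a_i^2+2(\rho_{ij}-\rho_{ji})a_ib_{ij}-(1+\rho_{ji})b_{ij}^2+2\rho_{ij}a_ia_j\Big].
\end{equation}

The first term is the one that we cannot sum pointwise. Since $c_i\rho_{ji}=D_jc_i$, formula \eqref{ibp} gives
\begin{align*}
-\E[\phi\,c_ic_j\rho_{ji}a_i^2]
&=\tfrac12\E\big[c_j\,D_jc_i\,\big(\phi^jD_j(a_i^2)+a_i^2D_j\phi\big)\big]\\
&=\tfrac12\E\big[c_ic_j\rho_{ji}\big(\phi\,(2a_ib_{ij}+b_{ij}^2)+a_i^2D_j\phi\big)\big].
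\end{align*}
In the second line we replaced $\phi^j$ by $\phi$. Reversibility allows this because $D_jc_i\cdot D_j(a_i^2)$ is invariant under $\sigma_j$. Substituting in \eqref{Xi} and summing, we find
\begin{equation}\label{weighted}
\E\big[\phi\,(LG-2\Gamma(h,Lh))\big]\le\E[\phi\,\Theta]+\tfrac12\E\sum_jc_j\xi_jD_j\phi,
\end{equation}
where $\xi_j=\sum_i\rho_{ji}c_ia_i^2$ and
\[
\Theta=\sum_{i\ne j}c_ic_j\Big[(2\rho_{ij}-\rho_{ji})a_ib_{ij}-\big(1+\tfrac12\rho_{ji}\big)b_{ij}^2+2\rho_{ij}a_ia_j\Big].
\]

By \eqref{rho}, $1+\frac12\rho_{ji}\ge\frac12$. Maximizing over $b_{ij}$ therefore bounds the first two terms in the bracket by $CH_{ij}^2a_i^2$, so they contribute at most $CG$ to $\Theta$. The third term contributes at most $2\|\rho\|_{\rm op}\sum_ic_i^2a_i^2\le CG$. Hence $\E[\phi\,\Theta]\le CU^q$.

Next, $|\xi|\le\|\rho\|_{\rm op}\sum_ic_ia_i^2\le CG$. By \eqref{dphi}, the last term of \eqref{weighted} is at most
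\[
C\,\E\big[G^{k/2}y^{1/2}+G\,y^{(k-1)/k}\big]\le C\big(U^kV^k+U^2V^{q-2}\big).
\]
Finally $\E[\phi\,LG]=V^q/2$. Since $k\ge2$, \eqref{step2} and \eqref{weighted} now give
\[
V^q\le CW^{q-1}+CU^2W^{q-2}.
\]
By \eqref{step2}, $U\le CW^{1-1/q}$. As $W\ge1$, we conclude that
\[
W^q\le C(1+U^q+V^q)\le CW^{q-2/q}.
\]
Thus $W\le C$.
\end{proof}

We also need some standard martingale facts. Let $(X_s)_{0\le s\le1}$ be the logit process started from $\mu$, and let $Z_i(s)$ count the switches of player $i$ up to time $s$. For a field $\omega:[0,1]\times2^N\to\R^N$ that is continuous in time, define the compensated path integral
\[
\mathcal I(\omega)=\sum_i\int_0^1\omega_i(1-s,X_{s-})\,\big(dZ_i(s)-c_i(X_{s-})\,ds\big).
\]
No two players switch at the same time, so It\^o's isometry reads
\begin{equation}\label{ito}
\E[\mathcal I(\omega)\mathcal I(\omega')]=\int_0^1\E\sum_ic_i\,\omega_i(t,\cdot)\,\omega_i'(t,\cdot)\,dt .
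\end{equation}
We use the two-sided Burkholder--Rosenthal inequality; see \citet{Bu}, and \citet{DY} for continuous time. It says that for $2\le q<\infty$ the norm $\|\mathcal I(\omega)\|_q$ is comparable, with constants depending only on $q$, to
\[
\ros\omega:=\bigg\|\Big(\int_0^1|\omega|_{2,c}^2(1-s,X_s)\,ds\Big)^{1/2}\bigg\|_q+\Big(\int_0^1\E|\omega(t,\cdot)|_{q,c}^q\,dt\Big)^{1/q}.
\]
This expression is subadditive in $\omega$ and increasing in each $|\omega_i|$.

For a function $f$, write $f_t=P_tf$ and let $\mathcal Df$ be the field $(D_if_t)_i$. It\^o's formula applied to $f_{1-s}(X_s)$ gives $\mathcal I(\mathcal Df)=f(X_1)-f_1(X_0)$. Consequently, for $p\ge1$ and $q\ge2$,
\begin{equation}\label{heat}
\|\mathcal I(\mathcal Df)\|_p\le2\|f\|_p,\qquad\ros{\mathcal Df}\le C_q\|f\|_q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{CZ}]
First let $q\ge4$ be an even integer, and let $p=q/(q-1)$. Put $g=Lh$ and $\ep_i=\mathbf 1\{i\in A\}$. Fix a function $f$ and set
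\[
F(t)=\ip{L_Af_t}{h_t}=\tfrac12\E\sum_ic_i\,\ep_i\,D_if_t\,D_ih_t .
\]
Differentiating gives
\[
-F'(t)=\ip{Lf_t}{L_Ah_t}+\ip{L_Af_t}{g_t}
=2\ip{L_Af_t}{g_t}+\sum_{i,j}(\ep_j-\ep_i)\ip{L_if_t}{L_jh_t}.
\]
Insert \eqref{boch} in the last sum. The forms $Q_{ij}$ cancel, because $Q_{ij}=Q_{ji}$ while $\ep_j-\ep_i$ is antisymmetric. What remains is
\[
-F'(t)=\E\sum_ic_i\,D_if_t\,\big(\ep_iD_ig_t+\eta_i\big),\qquad
\eta_i=\sum_j(\ep_j-\ep_i)\,r_{ij}\,c_j\,D_jh_t .
\]
Since $F(0)=\int_0^1\big(F(t)-(1-t)F'(t)\big)\,dt$, identity \eqref{ito} yields
\begin{equation}\label{rep}
\ip f{L_Ah}=\E\big[\mathcal I(\mathcal Df)\,\mathcal I(\omega)\big],\qquad
\omega_i=\tfrac12\ep_iD_ih_t+(1-t)\big(\ep_iD_ig_t+\eta_i\big).
\end{equation}

By Lemma \ref{bochner}, $|\eta|\le2\|r\|_{\rm op}|\nabla h_t|\le C_M|\nabla h_t|$. Both $|\eta|_{2,c}$ and $|\eta|_{q,c}$ are at most $|\eta|$. Jensen's inequality on $[0,1]$, stationarity and Lemma \ref{gradient} therefore give
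\[
\ros\eta\le C_M\sup_{0\le t\le1}\big\||\nabla h_t|\big\|_q\le C_{q,M}\big(\|g\|_q+\|h\|_q\big).
\]
By \eqref{heat}, a bound of the same form holds for $\ros\omega\le\ros{\mathcal Dh}+\ros{\mathcal Dg}+\ros\eta$. H\"older's inequality in \eqref{rep} gives $|\ip f{L_Ah}|\le C_q\|f\|_p\ros\omega$. This proves \eqref{cz} for even $q\ge4$.

The resolvent $(L+1)^{-1}$ is a contraction on every $L^q$, so
\[
\|(L+1)h\|_q\le\|Lh\|_q+\|h\|_q\le3\|(L+1)h\|_q .
\]
Thus \eqref{cz} amounts to a bound for $L_A(L+1)^{-1}$ on $L^q$. By \eqref{L2}, this operator has norm at most $1+M$ on $L^2$. Lemma \ref{obstacle} then covers $1<q\le2$, and interpolation with the even exponents covers $q\ge2$.

Likewise, \eqref{grad} amounts to a bound for the linear map $f\mapsto(\sqrt{c_i}\,D_i(L+1)^{-1}f)_i$ from $L^q$ to $L^q(\ell^2)$. It holds for $q=2$ by \eqref{ibp} and for even $q\ge4$ by Lemma \ref{gradient}. Interpolation gives all $q\ge2$.
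\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $q=p/(p-1)$, and recall that $R_A^*=L_AL^{-1}$.

(a) We have $\ip h{Lh}\le\|Lh\|_2^2/\gamma$ and $\gamma\le1$. So by \eqref{L2}, $R_A^*$ has norm at most $K=(1+M)/\sqrt\gamma\ge1$ on $L^2$. Lemma \ref{obstacle} with $\kappa=0$, followed by duality, gives $\|R_Av\|_p\le C_0Kp\|v\|_p$ with $C_0$ universal.

Now let $|v|\le1$ and put $p=t/(eC_0K)$. If $p\ge2$, Markov's inequality gives $\mu(|R_Av|>t)\le e^{-p}$. If $p<2$, then $8e^{-p}>1$. In both cases \eqref{tail} follows.

(b) Here $q\ge2$. The operator $P_t-\E$ has norm at most $e^{-\gamma t}$ on $L^2$ and at most $2$ on $L^\infty$. Its norm on $L^q$ is therefore at most $2e^{-2\gamma t/q}$. For $h=L^{-1}g$ this gives
\[
\|Lh\|_q+\|h\|_q\le(2+q/\gamma)\|g\|_q.
\]
Moreover,
\[
\ip{R_Av}g=\ip v{L_Ah}=\tfrac12\E\sum_{i\in A}c_i\,D_iv\,D_ih .
\]
Bound the middle expression by H\"older's inequality and \eqref{cz}. Bound the last by the Cauchy--Schwarz inequality in $i$, H\"older's inequality and \eqref{grad}. Taking the supremum over $\|g\|_q\le1$ proves both estimates.
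\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) For a product measure the $L_i$ commute, so $R_A=L_AL^{-1}$. By \eqref{L2} with $M=0$, Lemma \ref{obstacle} applies with $K=1$.

(b) Let $n=2m$. Let $A$ contain the first player of each pair, and let $B=N\setminus A$. On a single pair, $L_Ax=x-\alpha z$ and $L_Bz=z-\alpha x$. Hence
\[
s=x+z,\qquad d=x-z,\qquad w=xz-\alpha
\]
are eigenfunctions of $L$ with eigenvalues $1-\alpha$, $1+\alpha$ and $2$. Also $(L_A-L_B)d=(1-\alpha)s$ and $(L_A-L_B)w=0$.

The function $\chi=1+(d-w)/(1-\alpha)$ is the indicator of $(1,-1)$ divided by its probability. It satisfies $(L_A-L_B)\chi=s$, and $P_t\chi=1-e^{-2t}$ wherever $s\ne0$. Let $v=\prod_{k=1}^m\chi_k$, where the subscript indicates the pair. Then $\|v\|_1=1$ and
\[
P_t(L_A-L_B)v=e^{-(1-\alpha)t}\sum_ks_k\prod_{l\ne k}P_t\chi_l
=\frac{e^{-(1-\alpha)t}}{1-e^{-2t}}\Big(\sum_ks_k\Big)P_tv .
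\]
Since $P_tv\ge0$, the right side has the same sign for all $t$. Integrating in $t$ gives, for every $t_0>0$,
\begin{equation}\label{lower}
|(R_A-R_B)v|\ge e^{-(1-\alpha)(t_0+1)}\Big|\sum_ks_k\Big|\int_{t_0}^{t_0+1}P_tv\,dt .
\end{equation}

By independence, $\|P_tv-1\|_2^2\le\exp(C_\alpha me^{-2(1+\alpha)t})-1$. Choose $t_0=\frac{\log m}{2(1+\alpha)}+C_\alpha'$ so that this is at most $1/16$ for $t\ge t_0$. By Chebyshev's inequality, the integral in \eqref{lower} is then at least $\frac12$ with probability at least $\frac34$. By the central limit theorem, for large $m$ we have $|\sum_ks_k|\ge c_\alpha\sqrt m$ with probability at least $\frac34$.

On the intersection of these two events, \eqref{lower} is at least $c_\alpha'm^{\alpha/(1+\alpha)}$. On the same set $v=0$, so $2R_Av=(R_A-R_B)v-1$. This proves (b).

(c) Put $T_iv=\Psi_i(v,\cdot)-\E\,\Psi_i(v,\cdot)$. Efficiency gives $\sum_iT_iv=v-\E v$. Player $i$ is null in $v-L_iv$, so $T_i=T_iL_i$. Let $F(S)=|S|$, $g=\operatorname{sgn}(F-\E F)$ and $g_i=T_i^*g$. Since $|L_iF|\le1$, the Cauchy--Schwarz and Khintchine inequalities give
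\[
\|F-\E F\|_1=\sum_i\ip{L_iF}{g_i}\le\sqrt n\,\E\Big(\sum_ig_i^2\Big)^{1/2}
\le C\sqrt n\max_{\ep\in\{\pm1\}^N}\Big\|\sum_i\ep_ig_i\Big\|_1 .
\]
Take a maximizing $\ep$. One of its two sign classes is a group $A$ for which $g_A=\sum_{i\in A}g_i$ satisfies $\|g_A\|_1\ge c\|F-\E F\|_1/\sqrt n$. For $v=\operatorname{sgn}g_A$ we obtain
\[
\Big\|\sum_{i\in A}T_iv\Big\|_1\ge\sum_{i\in A}\ip{T_iv}g=\|g_A\|_1 ,
\]
which proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakry(1987)]{Ba}
D.~Bakry. \'Etude des transformations de Riesz dans les vari\'et\'es riemanniennes \`a courbure de Ricci minor\'ee. \emph{S\'eminaire de Probabilit\'es XXI}, 137--172, 1987.

\bibitem[Ba\~nuelos and M\'endez-Hern\'andez(2003)]{BM}
R.~Ba\~nuelos and P.~J. M\'endez-Hern\'andez. Space-time Brownian motion and the Beurling--Ahlfors transform. \emph{Indiana University Mathematics Journal}, 52:981--990, 2003.

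\bibitem[Blume(1993)]{Bl}
L.~E. Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424, 1993.

\bibitem[Boudou et~al.(2006)]{BCDP}
A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{Journal of Functional Analysis}, 232:222--258, 2006.

\bibitem[Burkholder(1973)]{Bu}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Chen et~al.(2026)]{CCLZ}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Sharp Gaussian divergence and Bernstein--Markov inequalities. arXiv:2609.32851, 2026.

\bibitem[D'Emilio(2026)]{DE}
F.~D'Emilio. Predictable subordination, sharp martingale inequalities and applications. arXiv:2609.12238, 2026.

\bibitem[Ding et~al.(2009)]{DLP}
J.~Ding, E.~Lubetzky, and Y.~Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. \emph{Communications in Mathematical Physics}, 289:725--764, 2009.

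\bibitem[Dirksen and Yaroslavtsev(2019)]{DY}
S.~Dirksen and I.~Yaroslavtsev. $L^q$-valued Burkholder--Rosenthal inequalities and sharp estimates for stochastic integrals. \emph{Proceedings of the London Mathematical Society}, 119:1633--1693, 2019.

\bibitem[Domelevo et~al.(2026)]{DIPV}
K.~Domelevo, P.~Ivanisvili, S.~Petermichl, and A.~Volberg. Dimension-free bounds for Riesz transforms on the Hamming cube via a Bellman function. arXiv:2606.20289, 2026.

\bibitem[Domelevo and Petermichl(2014)]{DP}
K.~Domelevo and S.~Petermichl. Sharp $L^p$ estimates for discrete second order Riesz transforms. \emph{Advances in Mathematics}, 262:932--952, 2014.

\bibitem[Eldan et~al.(2022)]{EKZ}
R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probability Theory and Related Fields}, 182:1035--1051, 2022.

\bibitem[Ellis and Newman(1978)]{EN}
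R.~S. Ellis and C.~M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 44:117--139, 1978.

\bibitem[Lim(2021a)]{LimA}
T.~Lim. Axiomatic and probabilistic foundations for the Hodge-theoretic Shapley value. arXiv:2106.15094, 2021.

\bibitem[Lim(2021b)]{LimB}
T.~Lim. Hodge theoretic reward allocation for generalized cooperative games on graphs. arXiv:2107.10510, 2021.

\bibitem[Lust-Piquard(1998)]{LP}
F.~Lust-Piquard. Riesz transforms associated with the number operator on the Walsh system and the fermions. \emph{Journal of Functional Analysis}, 155:263--285, 1998.

\bibitem[Miroshnikov et~al.(2021)]{MKFK}
A.~Miroshnikov, K.~Kotsiopoulos, K.~Filom, and A.~Ravi Kannan. Stability theory of game-theoretic group feature explanations for machine learning models. arXiv:2102.10878, 2021.

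\bibitem[Shapley(1953)]{Sh}
L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 307--317. Princeton University Press, 1953.

\bibitem[Stern and Tettenhorst(2019)]{ST}
A.~Stern and A.~Tettenhorst. Hodge decomposition and the Shapley value of a cooperative game. \emph{Games and Economic Behavior}, 113:186--198, 2019.

\end{thebibliography}

\end{document}
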